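# Vote-Close: efficient enumeration of maximal biclusters with a minimum number of columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** RIn-Close_CVC2 lists the maximal biclusters with constant values on columns (CVC) that have at least $minRow$ rows, in polynomial time per bicluster. We ask whether the same is possible when the threshold is placed on the columns. For binary data, transposing the matrix settles the question. For perturbed CVC biclusters it does not, and the pruning rule in use can take exponential time to return $n$ biclusters. We show that the answer is yes. Our algorithm, Vote-Close, has delay $O(n^4m^2)$ on an $n\times m$ matrix. It keeps polynomial delay under any monotone constraint on the columns, or on the rows, and also for biclusters that are constant on rows or constant overall. Its main idea is to let the biclusters already found vote on the columns of the next ones. We also prove, without complexity assumptions, that no such algorithm exists for perturbed biclusters with coherent values: $\exp(\Omega(n^{1/6}))$ tests of the constraint per bicluster can be necessary.

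**Keywords:** Biclustering in numerical datasets; Maximal biclusters; Polynomial delay; Monotone constraints

## 1. Introduction

Biclustering looks for sets of objects that behave alike on some of their attributes. The enumerative approach asks for all such patterns, and an enumerative algorithm is judged by four properties [1, 2]:

1. Efficient: the delay, that is, the time before the first output, between two outputs and after the last one, is polynomial in the input size.
2. Complete: no maximal bicluster that meets the user's restrictions is missed.
3. Correct: every output meets those restrictions.
4. Non-redundant: every output is maximal and appears once.

Veroneze, Banerjee and Von Zuben [2] obtained these properties for perturbed biclusters with constant values on columns (CVC). Veroneze and Von Zuben then removed the symbol table of that algorithm, in RIn-Close_CVC2 [1], and extended it to missing values and mixed attributes [3]. Other exhaustive methods exist for constant values on rows (CVR) [4] and constant values overall (CTV) [5], but we know of no polynomial bound on their delay.

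In practice, small biclusters are of no interest. The algorithms of [1] therefore accept two thresholds, $minRow$ and $minCol$. Row-sets shrink along their search tree, so $minRow$ preserves efficiency. The threshold $minCol$ only serves for pruning, and its experiments aside, [1] gives no guarantee for it. For submatrices of ones this asymmetry is harmless, since one can transpose the matrix. But transposition turns CVC biclusters with $minCol$ into CVR biclusters with $minRow$, and neither problem is covered. The second is the natural numerical form of frequent closed itemset mining: find the closed sets of attributes on which many objects are each nearly constant. This leads to a question that, as far as we know, has not been raised:

> Can the maximal CVC biclusters with at least $minCol$ columns be enumerated efficiently?

We prove that they can (Proposition 4.1). The result holds for CTV, CVC and CVR biclusters, for any combination of these requirements, and for any monotone constraint on one side of the bicluster. For perturbed biclusters with coherent values (CHV), the one type for which the RIn-Close family is not efficient, we prove that the corresponding statement is false (Proposition 5.1).

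General methods for listing maximal sets [6, 7, 8] derive new solutions from one known solution at a time. Our method uses the known solutions collectively. Each of them determines a new column-set except in a few positions, and a weighted vote fills those positions. The voting rule adapts the update for "specialists" of Freund, Schapire, Singer and Warmuth [9]. Its analysis is an inequality of Loomis–Whitney type [10]. Ngo, Porat, Ré and Rudra [11] made such inequalities algorithmic for joins, where the missing positions are fixed by a schema. Here they vary from one known solution to another.

Section 2 gives the definitions. Section 3 explains where earlier approaches stop. Section 4 presents Vote-Close, Section 5 treats CHV biclusters, and Section 6 concludes.

## 2. Biclustering

Let $\mathbf A=(a_{ij})$ be a real matrix with rows $X=\{1,\dots,n\}$ and columns $Y=\{1,\dots,m\}$. A bicluster is a pair $(I,J)$ with $I\subseteq X$ and $J\subseteq Y$. It is *contained* in $(K,L)$ if $I\subseteq K$ and $J\subseteq L$. The *range* of a set of numbers is its maximum minus its minimum, and is $0$ for the empty set.

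**Definition 2.1 (Range biclusters).** Fix $\epsilon_{\rm col},\epsilon_{\rm row},\epsilon_{\rm all}\in[0,\infty]$. The pair $(I,J)$ is a *correct range bicluster* if, in the submatrix $\mathbf A_{IJ}$, every column has range at most $\epsilon_{\rm col}$, every row has range at most $\epsilon_{\rm row}$, and the set of all entries has range at most $\epsilon_{\rm all}$.

CVC, CVR and CTV biclusters are the cases in which the only finite tolerance is $\epsilon_{\rm col}$, $\epsilon_{\rm row}$ and $\epsilon_{\rm all}$, respectively.

**Definition 2.2 (CHV biclusters [2]).** The pair $(I,J)$ is a *correct CHV bicluster* if
$$|(a_{ij}-a_{kj})-(a_{il}-a_{kl})|\le\epsilon\qquad\text{for all } i,k\in I,\ j,l\in J.$$

Until Section 5, "correct" refers to Definition 2.1.

### 2.1. Maximality and other properties

A correct bicluster is *column-maximal* if adding any column makes it incorrect. It is *maximal* if the same also holds for rows. We allow an empty row-set. This adds at most one maximal bicluster, $(\emptyset,Y)$, which the user may discard.

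**Property 2.1 (Anti-monotonicity).** A bicluster contained in a correct one is correct.

**Property 2.2 (Two witnesses).** If $(I,J)$ is incorrect, so is $(I',J)$ for some $I'\subseteq I$ with $|I'|\le2$.

Both are immediate from the definition. For a correct $(I,J)$, let $\mathrm{Extend}(I,J)$ scan the rows and then the columns, adding each one that keeps the bicluster correct. By Property 2.1 the result is maximal. With running minima and maxima, this takes $O(nm)$ time.

### 2.2. Constraints on the size

**Definition 2.3 (Monotone constraint).** A *monotone column constraint* is a family $\mathcal U$ of subsets of $Y$ that is closed under taking supersets, with $Y\in\mathcal U$ and $\emptyset\notin\mathcal U$. A bicluster $(I,J)$ is *admissible* if $J\in\mathcal U$.

Examples are $|J|\ge minCol$, a minimum total weight, and "at least two columns from every experimental condition". Monotone row constraints are defined in the same way.

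**Problem.** Given $\mathbf A$, the tolerances and a membership test for $\mathcal U$, list the admissible maximal biclusters with the four properties of Section 1.

We call these biclusters *solutions* and write $q$ for their number. Arithmetic on entries and on integers of $O(\log(qnm))$ bits has unit cost. We charge $O(nm)$ for a membership test.

Constraining only one side is essential. Take the adjacency matrix of a bipartite graph, write $0$ for each edge, and give the non-edges distinct positive integers. With $\epsilon_{\rm col}=0$, a CVC bicluster with $k\ge2$ rows and $k$ columns is a complete bipartite subgraph $K_{k,k}$. Deciding whether one exists is NP-complete [13].

## 3. Recap

### 3.1. RIn-Close_CVC2 with minCol

RIn-Close_CVC2 starts with all rows and scans the columns in order. When a column is too spread out on the current row-set, the algorithm creates descendants with fewer rows. It abandons a bicluster when even the addition of all remaining columns would not reach $minCol$ [1].

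This rule carries no guarantee. Let $\mathbf A$ be the $n\times n$ identity matrix followed by $n+1$ copies of the column $(1,\dots,n)^T$. Take $\epsilon_{\rm col}=1/2$ and $minCol=n+1$. Two rows agree on only $n-2$ columns, so the solutions are the $n$ single rows. However, $(I,\{1,\dots,n\}\setminus I)$ is maximal whenever $|I|\ge2$. Each of these $2^n-n-1$ biclusters is the root or is created within the first $n$ columns, where the rule cannot yet apply.

### 3.2. Adding one row at a time

Deleting a row preserves both correctness and admissibility. It is therefore natural to build solutions row by row, as in [6, 7]: take a known solution $(K,L)$ and a row $x$, and list the maximal biclusters inside $(K\cup\{x\},L)$.

There may be exponentially many of these. For example, let $\epsilon_{\rm col}=1$, let $\mathbf A_{KL}$ be an identity matrix, and let row $x$ be constantly $-1$. Then every subset of $L$ is the column-set of one of them. Repeating such a listing for each known solution gives a bound that is quadratic in $q$. To obtain a linear bound, we must choose polynomially many of these biclusters, on average, without losing a solution.

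## 4. Vote-Close

### 4.1. Templates

We first handle the restrictions inside a row. In the CVC case ($\epsilon_{\rm row}=\epsilon_{\rm all}=\infty$), the only *window* of a row $x$ is $Y$. Otherwise, the windows of $x$ are the non-empty sets
$$W=\{e\in Y: a_{xj}\le a_{xe}\le a_{xl}\},\qquad j,l\in Y,$$
for which $(\{x\},W)$ is correct. Let $u$ be the number of pairs $(x,W)$ in which $W$ is a window of $x$. Then $u=n$ in the CVC case, and $u\le nm^2$ always. A row has at most $u$ distinct values, so the windows can be listed in $O(unm)$ time.

If $(I,J)$ is correct, $J\ne\emptyset$ and $x\in I$, then $x$ has a window $W(x,J)\supseteq J$. In the CVC case it is $Y$. Otherwise it is the window delimited by the smallest and largest entries of row $x$ on $J$.

**Definition 4.1 (Template).** Let $S=(K,L)$ be correct, and let $W$ be a window of a row $x$. The triple $(S,x,W)$ is *eligible* if $\epsilon_{\rm all}=\infty$, or if every $a_{xe}$ with $e\in W$ lies between the smallest and largest entries of $\mathbf A_{KL}$. The *template* of an eligible triple is the word $t\in\{0,1,*\}^m$ given by
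$$t_e=\begin{cases}0&\text{if } e\notin L\cap W,\\ 1&\text{if } e\in L\cap W \text{ and column } e \text{ has range at most }\epsilon_{\rm col}\text{ on }K\cup\{x\},\\ *&\text{otherwise.}\end{cases}$$

We identify a column-set with its indicator word. A set $H$ *fits* $t$ if it agrees with $t$ wherever $t_e\ne *$. In that case, the *candidate* of $t$ and $H$ is $(G,H)$, where
$$G=\{x\}\cup\{i\in K: |a_{ie}-a_{xe}|\le\epsilon_{\rm col}\text{ for all }e\in H\}.\tag{1}$$
Each template is stored with its triple, and equal words from different triples are kept separate.

**Lemma 4.1.** The candidate $(G,H)$ is correct.

*Proof.* We have $H\subseteq L\cap W$. In a column of $H$, two rows of $K$ differ by at most $\epsilon_{\rm col}$ because $H\subseteq L$. Pairs that include $x$ are covered by (1). The row condition holds in $K$ because $H\subseteq L$, and in $x$ because $H\subseteq W$. If $\epsilon_{\rm all}<\infty$, eligibility puts all entries between the extremes of $\mathbf A_{KL}$. ∎

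A single template may have many stars. The next lemma shows that different templates for the same bicluster have them in mostly different places. Put $s=0$ if $\epsilon_{\rm all}=\infty$, and $s=2$ otherwise.

**Lemma 4.2.** Let $(I,J)$ be column-maximal, with $J\ne\emptyset$. For each $x\in I$, let $S_x$ be any correct bicluster containing $(I\setminus\{x\},J)$. Then at least $|I|-s$ of the triples $(S_x,x,W(x,J))$ are eligible, and their templates satisfy:

(a) $J$ fits each of them, and the resulting candidate contains $(I,J)$;

(b) each position is a star in at most two of them.

*Proof.* If $\epsilon_{\rm all}=\infty$, every triple is eligible. Otherwise, set aside one row holding the smallest entry of $\mathbf A_{IJ}$ and one holding the largest. For every other $x$, both entries belong to $S_x$, and the entries of $x$ on $W(x,J)$ lie between them. So the triple of $x$ is eligible.

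Fix an eligible triple, and write $S_x=(K,L)$ and $W=W(x,J)$.

(a) If $t_e=0$, then $e\notin J$, since $J\subseteq L\cap W$. Suppose that $t_e=1$. Then column $e$ has range at most $\epsilon_{\rm col}$ on $I\subseteq K\cup\{x\}$. Also $J\cup\{e\}\subseteq L\cap W$, so the other two conditions of Definition 2.1 hold for $(I,J\cup\{e\})$, as in Lemma 4.1. This bicluster is thus correct, and column-maximality gives $e\in J$. Hence $J$ fits $t$. Every row of $I\setminus\{x\}$ lies in $K$ and passes the test in (1) for $H=J$.

(b) If $t_e=*$, the range of column $e$ is at most $\epsilon_{\rm col}$ on $K$ and exceeds $\epsilon_{\rm col}$ on $K\cup\{x\}$. So $a_{xe}$ is strictly above, or strictly below, all the $a_{ie}$ with $i\in K$. Since $K\supseteq I\setminus\{x\}$, row $x$ is the unique maximizer or the unique minimizer of column $e$ in $I$. At most two rows have this property. ∎

### 4.2. Filling the stars by a vote

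We do not know which templates describe the same bicluster, and comparing all pairs would take quadratic time. Algorithm 1 instead processes all templates together, one column at a time. A template with a star divides its weight between $0$ and $1$, in the proportion chosen by the other templates that have followed the same word so far. Copies that become too light are dropped.

```
Algorithm 1: Vote(list of templates, positive integer T)
1  put every template, with weight Q = 2mT, in the group of the empty word
2  for e = 1 to m:
3    for each non-empty group whose word β has length e-1:
4      w_b ← total weight of its members with t_e = b        (b = 0,1)
5      π_b ← w_b/(w_0+w_1), or 1/2 if w_0+w_1 = 0            (b = 0,1)
6      for each member t, of weight w:
7        if t_e = b ∈ {0,1}: put t in group βb with weight w
8        else for b = 0,1:
9          if ⌊w·π_b⌋ ≥ m: put t in group βb with weight ⌊w·π_b⌋
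10 return all (t,H) such that t is in the group of a word H of length m
```

**Lemma 4.3.** On a list of at most $N$ templates, Algorithm 1 runs in $O(NTm)$ time and returns at most $2NT$ pairs $(t,H)$. In each pair, $H$ fits $t$.

Moreover, let a set $H$ fit $\rho\ge3$ templates of the list, with each position a star in at most two of them. If
$$(2N)^2\le T^{\rho-2},\tag{2}$$
then $(t,H)$ is returned for at least one of these $\rho$ templates.

*Proof.* In a group $\beta$, let $w_*$ be the total weight of the members with $t_e=*$. In both cases of line 5 we have $w_b=\pi_b(w_0+w_1)$. Therefore
$$\mathrm{weight}(\beta b)\le w_b+\pi_bw_*=\pi_b\cdot\mathrm{weight}(\beta).\tag{3}$$
So the groups of any one length have total weight at most $NQ$. Each member weighs at least $m$, so there are at most $NQ/m=2NT$ members per length. Storing the words in a trie gives the time bound. By line 7, a template only follows words that agree with it outside its stars.

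For the second statement, suppose that none of the $\rho$ templates reaches the group of $H$. Let $j<m$ be the largest length at which at least one of them is in the group $H_1\cdots H_j$. Call those in this group *survivors*, and let $\omega\ge m$ be the largest weight of a survivor there. All survivors disappear from the path of $H$ at the next step, so they all have a star at position $j+1$. Hence there are at most two.

For $e\le j$, let $\pi(e)$ be the fraction that the group $H_1\cdots H_{e-1}$ gives to the bit $H_e$. Put $P=\prod_{e\le j}\pi(e)$. By (3), $\omega\le NQP$. Define the *ideal weight* of each of the $\rho$ templates by
$$\bar w(t)=Q\prod_{e\le j,\ t_e=*}\pi(e).$$
Each factor $\pi(e)\le1$ occurs in at most two ideal weights, so
$$\prod_t\bar w(t)\ \ge\ Q^\rho P^2\ \ge\ Q^{\rho-2}\,\omega^2/N^2.\tag{4}$$

Each rounding in line 9 loses at most $1$, and later multiplications do not enlarge the loss. So a computed weight is never more than $m$ below its unrounded value. For a survivor this gives $\bar w(t)\le\omega+m\le2\omega$. Any other template was dropped at some position $e\le j$, with a computed weight below $m$. Its unrounded weight was then below $2m$, so $\bar w(t)<2m\le 2\omega$. At least $\rho-2\ge1$ templates are of this kind. Hence
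$$\prod_t\bar w(t)<(2m)^{\rho-2}(2\omega)^2.\tag{5}$$
Since $Q=2mT$, inequalities (4) and (5) give $T^{\rho-2}<4N^2$, contradicting (2). ∎

### 4.3. The enumeration

Algorithm 2 keeps the solutions found so far in a symbol table $ST$. In round $r$, it makes sure that every correct admissible bicluster with $r$ rows is contained in a member of $ST$. If the table is small compared with $u^r$, condition (2) holds with a polynomial $T$, and we vote. If the table is large, its size pays for trying all sets of $r$ rows.

```
Algorithm 2: Vote-Close
1  ST ← {Extend(∅,Y)}; report this bicluster
2  for r = 1 to min(n,2m):
3    N ← u·|ST|
4    if 2N ≤ u^(r-s-2):
5      list the templates of all eligible (S,x,W) with S ∈ ST
6      C ← the candidates of the pairs returned by Vote(list, u²)
7    else:
8      C ← one pair (G,H) for each sequence (x_1,W_1),...,(x_r,W_r)
           of rows with windows, where G = {x_1,...,x_r} and H is the set
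           of columns of W_1 ∩ ... ∩ W_r with range at most ε_col on G
9    for each correct and admissible (G,H) in C:
10     S ← Extend(G,H)
11     if S ∉ ST: insert S in ST and report it
```

**Worst-case complexity** - Line 6 produces at most $2Nu^2$ pairs, by Lemma 4.3. Line 8 produces $u^r<2Nu^{s+2}$ pairs, because the test in line 4 failed. Thus
$$|C|\le2u^{s+3}|ST|,\tag{6}$$
where $|ST|$ is the size at the start of the round. Building a template costs $O(nm)$. So does building, testing and extending a pair. With a trie, an operation on $ST$ costs $O(n+m)$. The total time is therefore $O(q\Delta)$, where
$$\Delta=u^{s+3}\,nm\,\min(n,m).$$
For CVC biclusters, $u=n$ and $s=0$, so $\Delta\le n^4m^2$. The memory is linear in $q$ and polynomial in $n$ and $m$.

**Proposition 4.1.** For all tolerances and every monotone column constraint, Vote-Close is an (1) efficient, (2) complete, (3) correct, and (4) non-redundant algorithm for listing the admissible maximal range biclusters. With an output queue, its delay is $O(\Delta)$, which is $O(n^4m^2)$ for CVC biclusters.

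*Proof.*

(1) Efficiency: While $|ST|\le i$, every round costs $O(i\,u^{s+3}nm)$ by (6), and there are at most $2\min(n,m)$ rounds. So there is a constant $c$ such that, for every $i\ge0$, after $(i+1)c\Delta$ steps the algorithm has either halted or reported at least $i+1$ biclusters. We now use a standard device [12]. Put the reported biclusters in a queue, release one every $c\Delta$ steps, and empty the queue on halting. The queue is non-empty whenever a release is due.

(2) Completeness: We claim that, after round $r$, every correct admissible $(I,J)$ with $|I|\le r$ is contained in a member of $ST$. Line 1 gives this for $r=0$. For the inductive step, let $|I|=r$. Adding columns preserves admissibility, so we may assume that $(I,J)$ is column-maximal. It suffices to find a correct pair in $C$ that contains $(I,J)$. Such a pair is admissible and is extended in line 10.

Suppose that line 8 is executed. The sequence of the pairs $(x,W(x,J))$, $x\in I$, yields $(I,H)$ with $H\supseteq J$. Its columns meet the tolerance by construction, which suffices in the CVC case. In the other cases, every row of $I$ has the same minimum and maximum on $H$ as on $J$. So the other two conditions also hold.

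Suppose that line 6 is executed. Then $u^{r-s-2}\ge2N\ge2$, so $\rho=r-s$ is at least $3$. By induction, for each $x\in I$, the table has a member $S_x$ containing $(I\setminus\{x\},J)$ at the start of the round. By Lemma 4.2, the list has $\rho$ templates that $J$ fits, with at most two stars per position. The list has at most $N$ members, and
$$T^{\rho-2}=u^{2(r-s-2)}\ge(2N)^2.$$
By Lemma 4.3, one of these templates is returned together with $J$. Its candidate is correct by Lemma 4.1, and contains $(I,J)$ by Lemma 4.2(a). This proves the claim.

Now let $(I,J)$ be a solution, with any number of rows. For each $e\in J$, choose rows of $I$ attaining the minimum and the maximum of column $e$. For each $e\notin J$, use Property 2.2 to choose at most two rows that witness the incorrectness of $(I,J\cup\{e\})$. The set $I_0$ of chosen rows has size at most $\min(n,2m)$. By the claim, some $(K,L)\in ST$ contains $(I_0,J)$ at the end.

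The witnesses force $L=J$. Let $i\in I$. Row $i$ meets the row condition on $J$, and in each column of $J$ its entry lies between two entries from $I_0$. So $(K\cup\{i\},J)$ is correct, and the maximality of $(K,L)$ gives $i\in K$. Thus $(K,L)$ contains $(I,J)$. Since $(I,J)$ is maximal, the two are equal.

(3) Correctness: Extend is applied only to correct admissible biclusters, and it preserves both properties.

(4) Non-redundancy: Extend returns maximal biclusters, and line 11 reports each of them once. ∎

**Corollary 4.1.** The following can be listed with polynomial delay:

(i) the maximal range biclusters that satisfy a monotone row constraint, and in particular the maximal CVR biclusters with at least $minRow$ rows;

(ii) all maximal range biclusters with $J\neq\emptyset$, in non-increasing order of $|J|$.

*Proof.* For (i), transpose the matrix and exchange $\epsilon_{\rm col}$ with $\epsilon_{\rm row}$. For (ii), run Algorithm 2 with $minCol=m,m-1,\dots,1$, each time reporting only the biclusters with exactly $minCol$ columns. While at most $i$ biclusters have been reported, no run has had more than $i$ in its table. So the queue argument applies with $m\Delta$ in place of $\Delta$. ∎

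## 5. Biclusters with coherent values

Lemma 4.2 relies on the fact that two rows control each column. In a CHV bicluster, a column is compared with all the others, and many rows share this role. We now show that this makes Proposition 4.1 fail for every algorithm. In this section, "correct" refers to Definition 2.2 with $\epsilon=3$.

### 5.1. The matrix

Let $p$ be an odd prime and $M=p^3$. The *points* are the elements of $\mathbb F_p^3$. The *lines* are the affine lines with a direction of the form $(1,z,z^2)$, $z\in\mathbb F_p$. This is a classical configuration [16]. It has $M$ points and $M$ lines, and each line has $p$ points. Two points lie on at most one line. Any three of the directions are linearly independent, so there are no triangles: three points that are pairwise joined by lines lie on one line.

Number the lines modulo $M$, and put $\Lambda(c)=\{c+1,\dots,c+(M-1)/2\}$. For distinct lines $c$ and $c'$, exactly one of $c'\in\Lambda(c)$ and $c\in\Lambda(c')$ holds. Two distinct points are *$c$-joined* if a line of $\Lambda(c)$ contains both.

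For each line $c$ and point $v$, the matrix has a row $(c,v)$ and a *main column* $(c,v)$. Both are said to be of *class* $c$. Number the rows from $1$ to $n=p^6$. The entry of row $i=(c,v)$ in the main column $(c',w)$ is as follows.

- If $c'=c$, it is $0$ when $v=w$, it is $1$ when $v$ and $w$ are $c$-joined, and it is $10i$ otherwise.
- If $c'\ne c$, it is $-1$ when $c\in\Lambda(c')$ and $w\in c$, and it is $0$ otherwise.

For some ordered pairs of distinct rows $i=(c,v)$ and $k=(c',v')$, there is also an *auxiliary column* $z_{ik}$. It has $-1$ in row $i$, $1$ in row $k$, and $0$ elsewhere. It exists in exactly two cases:

- $c'=c$, and $v$ and $v'$ are not $c$-joined;
- $c'\in\Lambda(c)$ and $v\in c'$.

Let $Z$ be the set of auxiliary columns. It is non-empty, and the matrix has $m\le n^2$ columns.

**Lemma 5.1.** Let $|I|\ge2$ and $J\supseteq Z$, and let $D$ be the set of classes with no row in $I$. Then $(I,J)$ is correct if and only if, for every class $c$:

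(a) the points of any two distinct rows of class $c$ in $I$ are $c$-joined;

(b) if $(c,v)\in I$, $(c,w)\in J$ and $v\ne w$, then a line of $\Lambda(c)\cap D$ contains $v$ and $w$.

*Proof.* If rows $i$ and $k$ violate (a), their differences in $z_{ik}$ and $z_{ki}$ are $-2$ and $2$. So $(I,J)$ is incorrect.

Suppose that row $i=(c,v)$ and column $(c,w)$ violate (b). If $v$ and $w$ are not $c$-joined, any other row differs from $i$ by at least $9$ in this column, and by at most $2$ in an auxiliary column. If they lie on a line $c'\in\Lambda(c)\setminus D$, take a row $k\in I$ of class $c'$. Row $i$ minus row $k$ is $2$ in column $(c,w)$ and $-2$ in $z_{ik}$. In both cases $(I,J)$ is incorrect.

Conversely, assume (a) and (b). By (b), all entries of $\mathbf A_{IJ}$ lie in $\{-1,0,1\}$. A violation then needs rows $i$ and $k$, a column in which they read $(1,-1)$, and a column in which they read $(-1,1)$. If $i$ and $k$ have the same class, no main column reads this way, and (a) excludes $z_{ik}$ and $z_{ki}$.

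So we may assume that $i=(c,v)$ and that $k$ has class $c'\in\Lambda(c)$. Then $c\notin\Lambda(c')$, and $z_{ki}$ does not exist. A main column has the entry $1$ only in rows of its own class. Hence the column reading $(1,-1)$ is some $(c,w)$ with $w\ne v$ and $w\in c'$. A main column reading $(-1,1)$ would have class $c'$ and would require $c\in\Lambda(c')$. So that column is $z_{ik}$, which gives $v\in c'$. The unique line through $v$ and $w$ is thus $c'\notin D$, contradicting (b). ∎

### 5.2. The lower bound

We use the familiar principle that an algorithm must test every set at which the constraint could change unnoticed [14]. The work lies in showing that such sets greatly outnumber the solutions.

**Proposition 5.1.** Consider any deterministic algorithm that lists the admissible maximal CHV biclusters for every monotone column constraint, and that learns about the constraint only through membership tests. For infinitely many $n$, there is an instance with $n$ rows, at most $n^2$ columns and $q$ solutions on which it makes
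$$\Omega\big(q\cdot\exp(n^{1/6}/8)\big)$$
tests. In particular, the algorithm is not efficient.

*Proof.* Use the matrix of Section 5.1. For each map $\sigma$ from lines to points, let $I_\sigma$ consist of the rows $(c,\sigma(c))$. Let $J_\sigma$ consist of $Z$ and the main columns $(c,\sigma(c))$. By Lemma 5.1 with $D=\emptyset$, the bicluster $(I_\sigma,J_\sigma)$ is correct and maximal.

Let $\mathcal U$ consist of the column-sets that contain $Z$, at least one main column of every class, and more than $M$ main columns in all. Then $J_\sigma\notin\mathcal U$, and both $\mathcal U$ and $\mathcal U\cup\{J_\sigma\}$ are monotone. These two constraints require different outputs, and only the test of $J_\sigma$ distinguishes them. So, on $\mathcal U$, the algorithm tests all $M^M$ sets $J_\sigma$. It remains to prove that $q=O(M^M\exp(-p/8))$.

At most $n$ solutions have fewer than two rows. Take any other solution $(I,J)$. Define $D$ as in Lemma 5.1, and put $d=|D|$ and $D_c=D\cap\Lambda(c)$. If $D$ were empty, (b) would allow only one main column per class. So $d\ge1$.

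For $c\in D$, maximality puts all main columns of class $c$ in $J$. For $c\notin D$, let $R$ and $B$ be the sets of points of the rows and of the main columns of class $c$ in $(I,J)$. Both are non-empty. Enlarging them changes neither $D$ nor the conditions on the other classes. So $(R,B)$ is maximal subject to (a) and (b). There are two cases.

- *$R$ has two points $v\ne v'$.* By (a), they lie on a line $\ell$. Every other point of $R\cup B$ is joined to both, and so lies on $\ell$. A point of $B$ differs from $v$ or from $v'$, so (b) gives $\ell\in D_c$. By maximality, $R=B=\ell$.
- *$R=\{v\}$.* Then $B$ is the union of $\{v\}$ and the lines of $D_c$ through $v$. The number of these lines is not one, since a single line $\ell$ would allow the larger pair $(\ell,\ell)$.

Let $y_c$ be the number of points that lie on exactly one line of $D_c$. Given $D$, class $c$ thus has at most $M+|D_c|-y_c$ possible pairs $(R,B)$. In particular, the number of solutions with a given $D$ is at most
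$$(M+d)^{M-d}\le M^{M-d}\exp(d).\tag{7}$$

For $d\le p/2$ we can do better. Each line of $D_c$ has at least $p-(d-1)\ge p/2+1$ points on no other line of $D_c$. Hence
$$M+|D_c|-y_c\le M-\frac{p|D_c|}2\le M\exp\Big(-\frac{p|D_c|}{2M}\Big).$$
Each line belongs to $\Lambda(c)$ for $(M-1)/2$ classes $c$. Since $M\ge2p+2$,
$$\sum_{c\notin D}|D_c|\ge d\Big(\frac{M-1}2-d\Big)\ge\frac M4 .$$
The number of solutions with this $D$ is therefore at most
$$M^{M-d}\exp(-p/8).\tag{8}$$

There are at most $M^d/d!$ sets $D$ of size $d$. Use (8) for $d\le p/2$. For $d>p/2$, use (7) and $\exp(d)\le\exp(2d-p/2)$. This gives
$$q\le n+M^M\Big(\exp(-p/8)\sum_{d\ge1}\frac1{d!}+\exp(-p/2)\sum_{d\ge1}\frac{\exp(2d)}{d!}\Big)=O\big(M^M\exp(-p/8)\big).$$
Finally, $p=n^{1/6}$. ∎

Definition 2.2 is invariant under transposition, so efficiency is also impossible under monotone row constraints. In RIn-Close_CVC2, the pruning test $|G|\ge minRow$ could be replaced by any monotone test on the row-set. Proposition 5.1 shows that no efficient algorithm for perturbed CHV biclusters can share this feature.

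## 6. Concluding Remarks

A minimum number of columns can be imposed on perturbed CVC biclusters without losing any of the four properties. More generally, CTV, CVC and CVR biclusters can be enumerated with polynomial delay under any monotone constraint on either side. Perturbed CHV biclusters cannot, when the constraint is given by a membership test.

These results are theoretical, and we have not measured the running time of Vote-Close in practice. Two questions remain. First, Vote-Close uses its symbol table both to avoid repetitions and to guide the search. We do not know whether the table can be removed, as it was for $minRow$ in [1].

Second, Proposition 5.1 does not exclude an efficient CHV algorithm without constraints, or one that exploits the particular form of a size threshold. Mary [15] recently excluded polynomial delay for minimal transversals of hypergraphs with edges of size at most four, under the Strong Exponential Time Hypothesis. Complements of maximal CHV biclusters are a special case of these, so that result does not settle the question either.
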